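# V-cycle optimality in multilevel matrix algebras: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Aricò and Donatelli proved that a V-cycle with one Richardson step per level is optimal for multilevel circulant, tau and Hartley matrices generated by certain nonnegative trigonometric polynomials with a single zero, of order $2q$, at the origin. We give a short, self-contained proof of their theorem for every $q$ and in every dimension, with their projectors, rank-one corrections and relaxation parameters. They show by Perron–Frobenius theory that the coarse generating functions converge. We only need these functions to stay between two multiples of a fixed function, which follows from the double-angle formula. The resulting contraction number is explicit.

**Key words** Algebraic multigrid – V-cycle – circulant, tau and Hartley algebras – generating function

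*Mathematics Subject Classification:* 65N55, 65F10

## 1 Introduction

Multigrid methods driven by a generating function were introduced by Fiorentino and Serra Capizzano [8, 9] for tau and Toeplitz matrices, and were adapted to multilevel circulants in [13]. Optimality of the V-cycle was proved in one dimension in [2], and in any dimension $d$ by Aricò and Donatelli [1, Theorem 2]. Optimality means that a cycle has linear cost and reduces the error by a factor bounded away from one, whatever the size of the system and the number of levels.

The proof in [1] starts from the convergence theorem of Ruge and Stüben [12]. It obtains the approximation property on each level by bounding the entries of a $2^d\times2^d$ matrix-valued function. The main difficulty is to make the constant independent of the level. For this, each coarse generating function $f_i$ is split into $d$ pieces, and the evolution of each piece is written as a Kronecker product of matrices of binomial coefficients. The Perron–Frobenius theorem then shows that $\{f_i\}$ converges.

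We replace that argument by three elementary steps. Put $g(x)=\sum_r\sin^{2q}(x_r/2)$.

1. The supremum of $f_i/g$ does not increase with $i$, and a product of cosines bounds $f_i/g$ from below (Proposition 2).
2. If the restriction of a vector is zero, its high frequencies determine its low frequencies. This gives the approximation property with an explicit constant (Proposition 4).
3. Pythagoras' theorem carries the contraction from one level to the next (Theorem 1).

No result from multigrid theory is assumed. The three algebras are treated together, and the rank-one corrections are included.

Later work has taken other directions. Napov and Notay [11] bound the V-cycle rate in terms of Fourier quantities. The conditions on the projector are relaxed in [4], related to B-splines and univariate subdivision in [7, 5], and extended to matrix-valued generating functions in [3]. Chen, Deng and Serra-Capizzano [6] obtain explicit uniform bounds for tridiagonal matrices and for a two-dimensional five-point family by computing all the coarse matrices. Comparison with a model matrix is used in [14] for two-grid methods, and its extension to the V-cycle is left open there. We have not found in this literature a simpler replacement for the limit argument of [1] that covers all $d$ and $q$.

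Several ingredients below are known, and we reprove them for completeness. The formula for $f_{i+1}$ comes from [8, 9, 13], and the cost count follows [1]. Step 3 is the argument of McCormick [10]; see also [12]. Step 2 is a quantitative use of the mirror-point condition of [2, 1]. In step 1, keeping one term of a sum and bounding a product of masks from below is a standard device for refinable functions [15]. Our contribution is the two-sided estimate (9), which makes the limit of $\{f_i\}$ unnecessary, together with the scalar proof of step 2.

In §2 and §3 we define the algebras and the V-cycle. In §4 we study the coarse matrices, and in §5 we prove the theorem. An example is given in §6 and conclusions in §7. The operation count is in the Appendix.

## 2 Multilevel algebras

For real $x$, define $\mathbf u_x\in\mathbb C^n$ and a grid of $n$ points as follows, with $\mathbf i^2=-1$.

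| algebra | range of $j,k$ | entry $\mathbf u_x(j)$ | grid points |
|---|---|---|---|
| circulant $\mathcal C$ | $0,\dots,n-1$ | $n^{-1/2}\mathrm e^{-\mathbf ijx}$ | $2\pi k/n$ |
| Hartley $\mathcal H$ | $0,\dots,n-1$ | $n^{-1/2}(\cos jx-\sin jx)$ | $2\pi k/n$ |
| tau $\tau$ | $1,\dots,n$ | $(2/(n+1))^{1/2}\sin jx$ | $\pi k/(n+1)$ |

For $x\in\mathbb R^d$, put $\mathbf u_x=\mathbf u_{x_1}\otimes\dots\otimes\mathbf u_{x_d}$ and use the product grid. The vectors attached to the grid points form an orthonormal basis. The matrix generated by $f$ is
$$\mathcal A_n(f)=\sum_{y\in\text{grid}}f(y)\,\mathbf u_y\mathbf u_y^H,\qquad \mathcal A\in\{\mathcal C,\mathcal H,\tau\}.$$
Generating functions are real and $2\pi$-periodic in each variable. In the tau case they are also even in each variable.

Let $\Lambda=2\pi\mathbb Z^d$, let $\chi$ be its characteristic function, and fix an integer $q\ge1$. Set
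$$g(x)=\sum_{r=1}^d\sin^{2q}\frac{x_r}2,\qquad P(x)=\prod_{r=1}^d\cos^{2q}\frac{x_r}2 .$$
We assume that, for some constants $0<a\le b$,
$$a\,g(x)\le f(x)\le b\,g(x)\qquad(x\notin\Lambda).\tag{1}$$
The value $\mu=f(0)$ is zero for $\tau$. For $\mathcal C$ and $\mathcal H$ the origin is a grid point, and $\mu>0$ is the rank-one (Strang) correction that makes the matrix invertible.

*Remark 1* Theorem 2 of [1] concerns
$$f=\mu\chi+\sum_{r=1}^d(1-\cos x_r)^q\,\psi^{(r)},\tag{2}$$
where $f-\mu\chi$ is a trigonometric polynomial, positive off $\Lambda$, with a zero of order $2q$ at the origin. In the proof given there, the $\psi^{(r)}$ are trigonometric polynomials with $\psi^{(r)}(0)>0$. Such an $f$ satisfies (1). Indeed, $f/g$ is a convex combination of the values $2^q\psi^{(r)}(x)$, so it lies between positive constants near $0$. On the rest of $[-\pi,\pi]^d$ it is continuous and positive.

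## 3 Algebraic multigrid

Let $A_0,\dots,A_m$ be Hermitian positive definite matrices related by $A_{i+1}=R_iA_iR_i^H$. On level $m$ the system is solved exactly. On a level $i<m$, one V-cycle consists of:

1. $\nu_i$ Richardson steps, with iteration matrix $S_i=I-\omega_iA_i$;
2. restriction of the residual by $R_i$, one cycle on level $i+1$ started from zero, and addition of the result prolonged by $R_i^H$;
3. $\vartheta_i$ Richardson steps, with iteration matrix $\widetilde S_i=I-\widetilde\omega_iA_i$.

The error matrices, called $AMG_i$ in [1], are therefore $E_m=0$ and
$$E_i=\widetilde S_i^{\vartheta_i}\,C_i(E_{i+1})\,S_i^{\nu_i},\qquad C_i(B)=I-R_i^H(I-B)A_{i+1}^{-1}R_iA_i.\tag{3}$$
We write $\|\mathbf z\|_A^2=\mathbf z^HA\mathbf z$, and use the same symbol for the induced matrix norm.

## 4 The V-cycle for matrix algebras

Fix integers $0<m<t$. Let $n_i=2^{t-i}$ for $\mathcal C,\mathcal H$, let $n_i=2^{t-i}-1$ for $\tau$, and put $N_i=n_i^d$. The cutting matrix $K_i$ keeps the entries whose $d$ indices are all even. As in [1], we take $A_0=\mathcal A_{n_0}(f)$ and $R_i=K_i\mathcal A_{n_i}(p_i)$, where
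$$p_i=\zeta_i\chi+2^{d/2+q(1-d)}\prod_{r=1}^d(1+\cos x_r)^q=\zeta_i\chi+2^{d/2+q}P.\tag{4}$$
The real numbers $\zeta_i$ are zero for $\tau$. For the other two algebras they are specified in §4.3.

### 4.1 Algebraic requirement

Write $\Omega(x)=x+\{0,\pi\}^d$ and $\mathcal M(x)=\Omega(x)\setminus\{x\}$. Represent the grid of level $i+1$ in $(-\pi,\pi]^d$ and halve its points. This gives the set $L_i\subset[-\pi/2,\pi/2]^d$ of *low frequencies* of level $i$.

For $\mathcal C$ and $\mathcal H$, the sets $\Omega(x)$ with $x\in L_i$ partition the grid of level $i$ modulo $\Lambda$.

For $\tau$, relabel each grid coordinate $\pi-s>\pi/2$ as $\pi+s$. This changes basis vectors only by signs and leaves the values of generating functions unchanged. The sets $\Omega(x)$ then partition the grid, except for the points with a coordinate equal to $\pi/2$.

Let a prime mark the vectors of level $i+1$. The table gives $K_i\mathbf u_y=2^{-d/2}\mathbf u'_{2y}$, which vanishes at the exceptional tau points. Hence, in all three algebras,
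$$R_i\sum_yv_y\mathbf u_y=2^{-d/2}\sum_{x\in L_i}\Big(\sum_{y\in\Omega(x)}p_i(y)v_y\Big)\mathbf u'_{2x}.\tag{5}$$

**Proposition 1** *We have $A_i=\mathcal A_{n_i}(f_i)$, where $f_0=f$ and, with $\mu_i=f_i(0)$,*
$$f_{i+1}(2x)=4^q\sum_{y\in\Omega(x)}P(y)^2f_i(y)\qquad(2x\notin\Lambda),\tag{6}$$
$$\mu_{i+1}=2^{-d}p_i(0)^2\mu_i.\tag{7}$$

*Proof* By induction, $A_{i+1}=\sum_yf_i(y)(R_i\mathbf u_y)(R_i\mathbf u_y)^H$. By (5), this matrix is generated by the function $f_{i+1}$ defined by
$$f_{i+1}(2x)=2^{-d}\sum_{y\in\Omega(x)}p_i(y)^2f_i(y),\qquad x\in\mathbb R^d,$$
which inherits periodicity and evenness. If $2x\notin\Lambda$, then $\Omega(x)$ does not meet $\Lambda$, and (6) follows. Since $p_i$ vanishes on $\mathcal M(0)$, we also get (7). □

### 4.2 Computational requirement

**Lemma 1** *Suppose that $f-\mu\chi$ is a fixed trigonometric polynomial and that $\nu_i+\vartheta_i\le\kappa(2^d-1)^i$ for a constant $\kappa$. Then one cycle costs $O(N_0)$ operations plus one solve with $A_m$. If $m\ge2t/3$, that solve also costs $O(N_0)$.*

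The proof is in the Appendix. The operation count in [1] uses the same condition on $m$.

### 4.3 Convergence requirement

Uniformity in the level comes from the next estimate.

**Proposition 2** *Assume (1) and put $a_*=(2/\pi)^{4qd}a$. For every $i$, and for any choice of the numbers $\zeta_i$,*
$$a_*\,g(x)\le f_i(x)\le b\,g(x)\qquad(x\notin\Lambda).\tag{8}$$

*Proof* The double-angle formula gives $g(2y)=4^q\sum_r\sin^{2q}(y_r/2)\cos^{2q}(y_r/2)$. Since $P(y)\le\cos^{2q}(y_r/2)\le1$,
$$4^qP(y)g(y)\le g(2y)\le4^qg(y).$$
Put $h_i=f_i/g\ge0$ off $\Lambda$. Divide (6) by $g(2x)$, which equals $g(2y)$ for every $y\in\Omega(x)$. Keeping only the term $y=x$ for the lower bound, we get
$$P(x)^2h_i(x)\le h_{i+1}(2x)\le\sum_{y\in\Omega(x)}P(y)h_i(y)\qquad(2x\notin\Lambda).\tag{9}$$
The weights on the right add up to $\prod_r\big(\cos^{2q}(x_r/2)+\sin^{2q}(x_r/2)\big)\le1$. Thus $h_i\le b$ by induction.

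For $x\in[-\pi,\pi]^d\setminus\{0\}$, iterating the left inequality gives $h_i(x)\ge a\prod_{k=1}^iP(x/2^k)^2$. This is at least $a_*$, because for each nonzero $s=|x_r|/2\le\pi/2$,
$$\prod_{k=1}^i\cos\frac s{2^k}=\frac{\sin s}{2^i\sin(s/2^i)}\ge\frac{\sin s}s\ge\frac2\pi.\qquad\square$$

We now specify the parameters of the method. Fix $M\ge\max\{\mu,bd\}$ and $0<\sigma\le1$. The supremum norm $\|f_i\|_\infty$ includes the value at the origin.

**(P1)** For $\mathcal C$ and $\mathcal H$, the $\zeta_i$ are chosen so that $0<\mu_i\le M$ for $i\le m$.

**(P2)** Every relaxation parameter used on level $i$ has the form $\theta/\|f_i\|_\infty$ with $\theta(2-\theta)\ge\sigma$.

Since $g\le d$, it follows from (7), (8) and (P1) that every $A_i$ is positive definite, that $p_i(0)\ne0$, and that
$$\|A_i\|_2\le\|f_i\|_\infty\le M.\tag{10}$$

*Remark 2* These conditions include the choices of [1], with $M=\max\{\mu,bd\}$.

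The numbers $\zeta_i$ are fixed in the proof of [1, Theorem 2] by requiring $\mu_{i+1}$ to equal the value of $f_{i+1}$ at $(2\pi/n_{i+1})(1,\dots,1)$. By (8), this value lies in $(0,bd]$.

Condition (P2) says that $\theta$ stays away from the endpoints of $(0,2)$. The proof in [1] needs this too, since its smoothing constants vanish at the endpoints. The values recommended there for a single step are $\theta=3/2$ for presmoothing and $\theta=1$ for postsmoothing. They satisfy (P2) with $\sigma=3/4$.

## 5 Proof of convergence and optimality

Throughout this section we assume (1), (P1) and (P2), and $0\le i<m$.

### 5.1 Smoothing property

**Proposition 3** *If $S=I-\omega A_i$, with $\omega$ as in (P2), then for every $\mathbf z$,*
$$\|S\mathbf z\|_{A_i}^2\le\|\mathbf z\|_{A_i}^2-\frac\sigma M\|A_i\mathbf z\|_2^2 .$$

*Proof* Expanding the square and using (10),
$$\|\mathbf z\|_{A_i}^2-\|S\mathbf z\|_{A_i}^2=2\omega\|A_i\mathbf z\|_2^2-\omega^2\|A_i\mathbf z\|_{A_i}^2\ge\frac{\theta(2-\theta)}{\|f_i\|_\infty}\|A_i\mathbf z\|_2^2\ge\frac\sigma M\|A_i\mathbf z\|_2^2.\qquad\square$$

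### 5.2 Approximation property

**Proposition 4** *If $R_i\mathbf v=0$, then $\|A_i^{-1}\mathbf v\|_2\le\gamma\|\mathbf v\|_2$, where $\gamma=2^{q+d/2}/a_*$.*

*Proof* Write $\mathbf v=\sum_yv_y\mathbf u_y$ and put $\lambda=2^{-q}a_*$. The coefficients of $A_i^{-1}\mathbf v$ are $v_y/f_i(y)$.

A grid point $y\notin L_i$ has a coordinate in $[\pi/2,3\pi/2]$. Hence $g(y)\ge2^{-q}$, and (8) gives
$$\lambda|v_y|/f_i(y)\le|v_y|.\tag{11}$$

For $x\in L_i$, equation (5) gives $p_i(x)v_x=-\sum_{y\in\mathcal M(x)}p_i(y)v_y$. If $x=0$, this forces $v_x=0$. If $x\neq0$ and $y\in\mathcal M(x)$, then
$$0\le\frac{p_i(y)}{p_i(x)}=\prod_{r:\,y_r\ne x_r}\tan^{2q}\frac{x_r}2\le2^qg(x)\le\frac{f_i(x)}\lambda .$$
Here we used $|x_r|\le\pi/2$, so that each factor of this nonempty product is at most $1$ and at most $2^q\sin^{2q}(x_r/2)$. In both cases,
$$\lambda|v_x|/f_i(x)\le\sum_{y\in\mathcal M(x)}|v_y|.\tag{12}$$

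The sets $\mathcal M(x)$ are disjoint and have $2^d-1$ elements each. Squaring (11) and (12), applying the Cauchy–Schwarz inequality and summing, we obtain
$$\lambda^2\|A_i^{-1}\mathbf v\|_2^2\le\|\mathbf v\|_2^2+(2^d-1)\|\mathbf v\|_2^2=2^d\|\mathbf v\|_2^2.\qquad\square$$

### 5.3 Proof of optimality

**Theorem 1 (optimality)** *Let $\mathcal A\in\{\mathcal C,\mathcal H,\tau\}$, $d,q\ge1$ and $0<m<t$. Let $f$ be as in §2, satisfying (1). Consider the V-cycle with projectors (4), parameters satisfying (P1) and (P2), and $\nu_i+\vartheta_i\ge1$ for every $i<m$. Then*
$$\|E_0\|_{A_0}\le\sqrt{1-\delta}<1,\qquad\delta=\frac{\sigma}{2^{d+2q}}\Big(\frac2\pi\Big)^{8qd}\Big(\frac aM\Big)^2 .$$
*In particular, the bound does not depend on $t$ or $m$. Under the additional hypotheses of Lemma 1, including $m\ge2t/3$, each cycle costs $O(N_0)$ operations and the method is optimal.*

*Proof* Note that $\delta=\sigma/(\gamma M)^2$ and $0<\delta<1$. Fix $i<m$ and write $A=A_i$, $A'=A_{i+1}$, $R=R_i$, $C=C_i$. Let $S$ be a smoother used on level $i$. We claim that every matrix $B$ with $\|B\|_{A'}^2\le1-\delta$ satisfies
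$$\|C(B)\|_A\le1,\qquad\|S\,C(B)\|_A^2\le1-\delta,\qquad\|C(B)\,S\|_A^2\le1-\delta.\tag{13}$$

Given $\mathbf e$, put $\mathbf c=(A')^{-1}RA\mathbf e$ and $\mathbf w=\mathbf e-R^H\mathbf c$. Then $RA\mathbf w=0$, so $\mathbf w$ is $A$-orthogonal to the range of $R^H$. For $\mathbf z=C(B)\mathbf e=\mathbf w+R^HB\mathbf c$ we therefore have
$$\|\mathbf e\|_A^2=\|\mathbf w\|_A^2+\|\mathbf c\|_{A'}^2,\qquad\|\mathbf z\|_A^2=\|\mathbf w\|_A^2+\|B\mathbf c\|_{A'}^2 .$$
This proves the first inequality in (13).

Orthogonality, Proposition 4 with $\mathbf v=A\mathbf w$, and (10) give
$$\|\mathbf w\|_A^2=\mathbf w^HA\mathbf z\le\gamma\|A\mathbf w\|_2\|A\mathbf z\|_2\le\gamma\sqrt M\,\|\mathbf w\|_A\|A\mathbf z\|_2 .$$
Thus $(\sigma/M)\|A\mathbf z\|_2^2\ge\delta\|\mathbf w\|_A^2$. Proposition 3 now yields
$$\|S\mathbf z\|_A^2\le(1-\delta)\|\mathbf w\|_A^2+\|B\mathbf c\|_{A'}^2\le(1-\delta)\|\mathbf e\|_A^2,$$
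which is the second inequality.

For the third, take adjoints in the energy inner products, which preserves the norms. We have $S^*=S$ and $C(B)^*=A^{-1}C(B)^HA=C(B^*)$, where $B^*=(A')^{-1}B^HA'$. Hence $\|C(B)S\|_A=\|S\,C(B^*)\|_A$, and the second inequality applies to $B^*$.

Finally, suppose $\|E_{i+1}\|_{A_{i+1}}^2\le1-\delta$. Every factor of $E_i$ in (3) has norm at most one, and at least one smoother is adjacent to $C(E_{i+1})$. So (13) gives $\|E_i\|_{A_i}^2\le1-\delta$. Since $E_m=0$, the bound follows by downward induction. The cost statement is Lemma 1. □

By Remarks 1 and 2, the case $\nu_i+\vartheta_i=1$ of Theorem 1 contains Theorem 2 of [1].

*Remark 3* The norms $\|f_i\|_\infty$ need not be computed. Condition (P2) enters only through Proposition 3, whose conclusion holds with $\sigma=1$ for the single parameter $\omega=1/M$ on all levels.

## 6 An example

The first test function in [1, §6.1] is
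$$f(x)=(4-2\cos x_1-2\cos x_2)^2=16\Big(\sin^2\frac{x_1}2+\sin^2\frac{x_2}2\Big)^2 .$$
It satisfies (1) with $q=2$, $a=16$ and $b=32$. Theorem 1 therefore applies, after the rank-one correction in the circulant and Hartley cases.

This function has no representation (2) with the $\psi^{(r)}$ continuous at the origin. Such a representation would give a leading term $\alpha x_1^4+\beta x_2^4$, whereas the leading term of $f$ is $(x_1^2+x_2^2)^2$. So (1) covers more polynomials than the form used in the original proof.

## 7 Conclusion

The theorem of Aricò and Donatelli follows from two-sided bounds on the coarse generating functions, without any study of their limit. These bounds come from the scalar inequality (9). The polynomial nature of $f$ is needed only to count operations. We have not tried to optimize $\delta$, and the bound is far from the rates observed in [1]. Like the theorem in [1], ours makes no claim about Toeplitz matrices outside the three algebras.

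## Appendix

**Proof of Lemma 1** The functions $\varphi_i=f_i-\mu_i\chi$ satisfy (6) for every $x$, because both sides vanish when $2x\in\Lambda$. Summation over $\Omega(x)$ annihilates each monomial $\mathrm e^{\mathbf i\langle k,x\rangle}$ with an odd $k_r$. Hence each $\varphi_i$ is a trigonometric polynomial, and its largest partial degree satisfies $z_{i+1}\le q+z_i/2$. It follows that $z_i\le\max\{z_0,2q\}$, and the coefficients can be computed in $O(1)$ operations per level.

Thus $\varphi_i$ and $P$ are linear combinations of boundedly many products of univariate sines and cosines, with only cosines in the tau case. Each product generates the Kronecker product of the corresponding one-level matrices. Extend the formulas for $\mathbf u_x(j)$ to all integers $j$. Then
$$\begin{aligned}
2\cos(kx)\,\mathbf u_x(j)&=\mathbf u_x(j+k)+\mathbf u_x(j-k)&&(\mathcal C,\mathcal H,\tau),\\
2\mathbf i\sin(kx)\,\mathbf u_x(j)&=\mathbf u_x(j-k)-\mathbf u_x(j+k)&&(\mathcal C),\\
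2\sin(kx)\,\mathbf u_x(j)&=\mathbf u_x(-j-k)-\mathbf u_x(k-j)&&(\mathcal H).
\end{aligned}$$
At grid points, $\mathbf u_x(j)$ is $n$-periodic in $j$ for $\mathcal C$ and $\mathcal H$, and is odd and $2(n+1)$-periodic for $\tau$. So each term on the right is zero or a signed entry of $\mathbf u_x$, with position and sign independent of $x$. The one-level matrices therefore have at most two nonzero entries per row.

The terms $\mu_i\chi$ and $\zeta_i\chi$ contribute matrices of rank at most one. Consequently, products with $A_i$, $R_i$ and $R_i^H$ cost $O(N_i)$. Since $N_i\le2^{-di}N_0$, the levels $i<m$ together cost at most a constant times
$$\sum_{i\ge0}(2^d-1)^i\,2^{-di}N_0=2^dN_0 .$$
If $m\ge2t/3$, then $N_m^3\le2^{dt}\le2^dN_0$, so Gaussian elimination on level $m$ costs $O(N_0)$ as well. □
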